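# Feedback Increases the Distillable Randomness of Every Full-Rank State That Is Not Classical–Quantum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distillable randomness of a bipartite quantum state is the largest rate at which two parties can extract shared random bits from it, after subtracting the communication that they use. We determine when feedback increases this rate for finite-dimensional states of full rank. One-way communication from Alice to Bob is optimal if and only if the state is classical on Alice's side. For every other full-rank state, a single reply from Bob beats the regularized one-way rate.

We then study entangled isotropic states of local dimension $d$ and infidelity $p>0$. We prove that the known upper bound $\Gamma=\log d-p\log(d+1)$ is never attained. For $p\le 1/4$ and every $d$, the two-way rate lies between $\Gamma-5p$ and $\Gamma-p/120$ nats. Interaction therefore removes the loss of order $p\log(1/p)$ suffered by all one-way protocols. Finally, we prove the second-order expansion conjectured by Nuradha and Wilde for all classical–quantum states with positive mutual information variance.

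## I. Introduction

### A. Background

Shared randomness is one of the simplest resources that distant parties can obtain from a correlated source. Communication helps them to agree, but it also creates shared randomness by itself, so one counts the net yield. For a classical source, the optimal net rate is the mutual information, regardless of who speaks and how often [1], [2].

Devetak and Winter [2] characterized the rate for a quantum source when only Alice speaks. Their formula is a regularized Holevo information, and no general method for evaluating it is known. They observed that the direction of communication matters and left the two-way problem open. For channels, García-Patrón, Matthews, and Winter [3] found examples in which backward communication helps to distribute randomness.

Lami, Regula, Wang, and Wilde [4] bounded the two-way rate from above by a correlation measure $\Gamma$. Nuradha and Wilde [5] refined this bound by means of the fidelity-based smooth min-relative entropy. They showed that feedback is useless, even at second order, for classical–quantum states with a uniform classical part, and they conjectured the same expansion without uniformity.

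Both papers exhibit a gap between $\Gamma$ and the one-way rate for isotropic states, and [4] asks for it to be closed. The same gap had appeared in the work of Synak, Horodecki, and Horodecki [6] on localizable information.

The closest result to ours is due to Wilde [7]. He showed that a weak measurement by one party, followed by a complementary measurement by the other, beats the one-way rate of every nontrivial two-qubit isotropic state. That comparison is possible because King's additivity theorem [8] gives the one-way rate of these states exactly.

Two questions remain. Which states benefit from feedback, given that their one-way rate is usually unknown? And how much can interaction gain?

### B. Contributions

Our main result answers the first question for all finite-dimensional states of full rank: feedback increases the rate unless the state is classical–quantum (Theorem 1). The proof never evaluates the one-way rate. It improves an arbitrary collective measurement on $n$ copies by an amount proportional to $n$. For the exceptional states, we prove the conjecture of [5] whenever the mutual information variance is positive (Theorem 2).

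We address the second question for entangled isotropic states in every dimension (Theorem 3). A protocol with many rounds comes within $5p$ nats of $\Gamma$, where $p$ is the infidelity. A new strong converse shows that $\Gamma$ cannot be reached for $p>0$. For $p\le1/4$, these bounds determine the distance from $\Gamma$ up to a universal constant factor. We do not obtain the exact two-way rate.

Several ingredients come from earlier work:

- Retaining a quantum system for a second, reverse round is the idea of [7].
- Comparing a $\delta\log(1/\delta)$ gain with an $O(\delta)$ loss is the log-singularity method that Siddhu developed for coherent information [9].
- Alternating in infinitesimal steps is familiar from classical interactive source coding [10], [11].
- Our converse starts from the partial-transpose constraint of [12], [6] and applies it at complex parameters. Complex analysis has been used similarly to bound linear programs in population recovery [13].

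### C. Organization

Section II introduces notation and two operational tools. Section III proves the characterization of full-rank states, and Section IV treats classical–quantum states at second order. Section V concerns isotropic states. Section VI concludes, and the Appendix evaluates $\Gamma$ for isotropic states.

## II. Preliminaries

### A. Basic Concepts and Notation

All systems are finite dimensional, and all logarithms are natural. We write $H$ for entropy, $h$ for the binary entropy, $D(\cdot\Vert\cdot)$ for the relative entropy, and $F(\omega,\tau)=\Vert\sqrt\omega\sqrt\tau\Vert_1^2$ for the fidelity. The partial transpose of $X$ is $X^{\top_B}$.

A state is *classical–quantum* (cq) if it equals $\sum_x p(x)|x\rangle\langle x|_A\otimes\rho^x_B$ for some orthonormal basis of $A$. For any bipartite state, we set

$$\chi(\rho_{AB}):=\sup I(K;B),$$

where $K$ is the outcome of a POVM on $A$ with finitely many elements.

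### B. Randomness Distillation

We use the model of [4], [5]. The parties apply local operations and exchange finitely many classical messages. They then output classical values $M,M'\in\{1,\dots,D\}$. If $N$ is the product of the sizes of all message alphabets, the *net yield* is $\log(D/N)$. The protocol has error at most $\varepsilon$ if its output has fidelity at least $1-\varepsilon$ with $D^{-1}\sum_m|mm\rangle\langle mm|$.

Let $R_\leftrightarrow^\varepsilon(\rho)$ be the supremum of the net yield at error $\varepsilon$. Define $R_\to^\varepsilon$ in the same way for a single message from Alice to Bob, and $R_2^\varepsilon$ for such a message followed by one reply. In each case, the asymptotic rate is

$$R_\bullet(\rho):=\inf_{\varepsilon>0}\liminf_{n\to\infty}\frac1nR_\bullet^\varepsilon(\rho^{\otimes n}).$$

Thus $R_\to\le R_2\le R_\leftrightarrow$. Exchanging the parties in $R_\to$ gives $R_\leftarrow$.

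In a *measurement scheme* with $r$ steps, the parties take turns applying local instruments with finitely many outcomes. Each instrument may depend on all earlier outcomes. Let $K_j$ be the outcome of step $j$, and let $Q_j$ be the quantum system of the party who does not act in that step. The *gain* of the scheme is

$$G:=\sum_{j=1}^r I(K_j;Q_j|K_{<j}),$$

where each term is evaluated just after its step. The following proposition extends the one-message and two-message constructions of [2], [7].

**Proposition 1.** *If an $r$-step scheme on $\rho^{\otimes m}$ has gain $G$, then the net rate $G/m$ is achievable from $\rho$ with $r$ messages, sent in the same order.*

*Proof.* Run the scheme on $n$ independent blocks, and fix $\delta>0$. Let $\sigma_j$ be the ideal state after step $j$, in which both parties know $K_1^n,\dots,K_j^n$.

Starting from $\sigma_{j-1}$, the active party applies the instruments of step $j$. By data compression with quantum side information [14], a message of $n[H(K_j|Q_jK_{<j})+\delta]$ nats lets the listener identify $K_j^n$ with average error $e_n\to0$. The listener uses the square roots of the decoding POVM as Kraus operators.

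Apply the gentle measurement lemma [15] to the joint state of all systems given $K_j^n$, and average over $K_j^n$. The resulting state is within $2\sqrt{e_n}+e_n$ of $\sigma_j$ in trace norm. These errors add over the $r$ steps.

In $\sigma_r$, both parties hold $n$ independent copies of $K_1\cdots K_r$. A common function of this string yields $n[H(K_1\cdots K_r)-\delta]$ nats that are asymptotically uniform in total variation [16]. By the chain rule, the net yield per block is $G-(r+1)\delta$. ∎

For converses, we turn a protocol into a hypothesis test. The resulting bounds hold however large $D$ and $N$ are.

**Lemma 1.** *Suppose that a protocol on $\omega_{AB}$ has net yield $R$ and error at most $\varepsilon$. For $0<\theta\le1-\varepsilon$, there is a set $\mathcal S$ such that the operator $T$ describing the event $\{M=M'\in\mathcal S\}$ satisfies*

$$\operatorname{Tr}[T\omega_{AB}]\ge(\sqrt{1-\varepsilon}-\sqrt\theta)^2,\qquad \operatorname{Tr}[T(\omega_A\otimes\omega_B)]\le e^{-R}/\theta .$$

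*Moreover, $0\le T\le I$ and $T^{\top_B}\ge0$.*

*Proof.* Let $p_m$ and $q_m$ be the probabilities of $M=M'=m$ on the inputs $\omega_{AB}$ and $\omega_A\otimes\omega_B$, respectively. On a product input, the outputs are independent given the transcript $c$. Hence

$$\sum_m\sqrt{q_m}\le\sum_c\sqrt{P(c)}\sum_m\sqrt{P(M=m|c)P(M'=m|c)}\le\sqrt N .$$

Take $\mathcal S:=\{m:\sqrt{q_m}\le\sqrt N/(\theta D)\}$. Then $\sum_{m\in\mathcal S}q_m\le N/(\theta D)$, and at most $\theta D$ values lie outside $\mathcal S$. By Cauchy–Schwarz,

$$\sqrt{1-\varepsilon}\le\sum_m\sqrt{p_m/D}\le\Big(\sum_{m\in\mathcal S}p_m\Big)^{1/2}+\sqrt\theta .$$

Finally, $T$ is a measurement operator and is a sum of tensor products of positive semi-definite operators. ∎

Take $\theta=\varepsilon<1/4$. Data processing of the relative entropy under the test gives

$$R_\leftrightarrow^\varepsilon(\omega)\le\frac{I(A;B)_\omega+\log2}{1-2\sqrt\varepsilon}+\log\frac1\varepsilon .$$

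In a one-way protocol, the test depends on $A$ only through Alice's classical outputs. The same bound therefore holds for $R_\to^\varepsilon$ with $\chi(\omega)$ in place of $I(A;B)_\omega$. Together with Proposition 1, this recovers the formula of [2] in the present model, as well as the mutual information bound:

$$R_\to(\rho)=\sup_n\frac1n\chi(\rho^{\otimes n}),\qquad R_\leftrightarrow(\rho)\le I(A;B)_\rho. \tag{1}$$

## III. When Feedback Increases Distillable Randomness

**Theorem 1.** *For a state $\rho_{AB}>0$, the following are equivalent:*

1. *$\rho_{AB}$ is classical–quantum;*
2. *$R_\leftrightarrow(\rho)=R_\to(\rho)$;*
3. *$R_2(\rho)=R_\to(\rho)$.*

Throughout this section, $\rho_{AB}>0$ is fixed. Before making her collective measurement, Alice will split a small part off each copy of $A$ by means of the isometry

$$V_\delta:=\sqrt{1-\delta}\,I_A\otimes|0\rangle_{A'}+\sqrt\delta\sum_{i,j}\sqrt{\rho_A}\,|i\rangle\langle j|\otimes|ij\rangle_{A'} .$$

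Here $|0\rangle$ and the vectors $|ij\rangle$ form an orthonormal basis of $A'$. The state left on $AB$ is

$$\rho_\delta=(1-\delta)\rho_{AB}+\delta\,\rho_A\otimes\rho_B .$$

We show that this costs $O(\delta)$ per copy in the forward step. Unless $\rho$ is cq, the retained systems $A'$ gain an amount of order $\delta\log(1/\delta)$ per copy from Bob's reply.

### A. Loss in the Forward Step

Since $\rho_{AB}>0$, there are constants $0<a\le1\le b$ such that

$$a\,\rho_A\otimes\rho_B\le\rho_{AB}\le b\,\rho_A\otimes\rho_B. \tag{2}$$

The same inequalities hold with $\rho_\delta$ in the middle.

**Lemma 2.** *Let $\{M_k\}$ be any POVM on $A^n$, and let $f(\delta)$ be $I(K;B^n)$ evaluated on $\rho_\delta^{\otimes n}$. For $0\le\delta\le1/2$,*

$$f(\delta)\ge f(0)-2n\delta\log(b/a).$$

*Proof.* Discard zero POVM elements, and define the positive definite operators

$$\beta_k:=\operatorname{Tr}_{A^n}[M_k\rho_\delta^{\otimes n}],\qquad \beta_{k,i}:=\rho_{B_i}\otimes\operatorname{Tr}_{B_i}[\beta_k].$$

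Both have trace $p_k=\operatorname{Tr}[M_k\rho_A^{\otimes n}]$, which does not depend on $\delta$.

The operator $\beta_{k,i}$ is also obtained by replacing the $i$th factor $\rho_\delta$ by $\rho_A\otimes\rho_B$ in the definition of $\beta_k$. Consequently,

$$a\beta_{k,i}\le\beta_k\le b\beta_{k,i},\qquad \frac{d\beta_k}{d\delta}=\frac1{1-\delta}\sum_i(\beta_{k,i}-\beta_k).$$

Up to an additive constant, $f(\delta)=\sum_k\operatorname{Tr}[\beta_k\log\beta_k]$. Thus

$$(1-\delta)f'(\delta)=\sum_{k,i}\Big(\operatorname{Tr}[(\beta_{k,i}-\beta_k)\log\beta_{k,i}]-D(\beta_{k,i}\Vert\beta_k)-D(\beta_k\Vert\beta_{k,i})\Big).$$

In the first term, write $\log\beta_{k,i}=\log\rho_{B_i}+\log\operatorname{Tr}_{B_i}[\beta_k]$. The second summand contributes nothing, because $\beta_{k,i}$ and $\beta_k$ have the same partial trace over $B_i$. The first contributes nothing after summing over $k$, because $\sum_k\beta_{k,i}=\sum_k\beta_k=\rho_B^{\otimes n}$.

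By operator monotonicity of the logarithm, the two relative entropies are at most $p_k\log(1/a)$ and $p_k\log b$. Hence $f'(\delta)\ge-2n\log(b/a)$, and the claim follows by integration. ∎

### B. Gain in the Reverse Step

Fix a POVM $\{\Lambda_y\}$ on $B$ whose elements are nonzero and span all operators on $B$. Put

$$\tau_y:=\operatorname{Tr}_B[\Lambda_y\rho_{AB}].$$

Then $\tau_y>0$ and $\sum_y\tau_y=\rho_A$. For a nonzero operator $M\ge0$ and an operator $\tau>0$ on $A$, define

$$z_M(\tau):=\frac{\tau M\sqrt{\rho_A}}{\operatorname{Tr}[M\tau]},\qquad p_M(y):=\frac{\operatorname{Tr}[M\tau_y]}{\operatorname{Tr}[M\rho_A]} .$$

The matrices $z_M(\tau_y)$ have mean $z_M(\rho_A)$ under $p_M$. Their variance is

$$v(M):=\sum_yp_M(y)\,\Vert z_M(\tau_y)-z_M(\rho_A)\Vert_2^2 .$$

Finally, set

$$v_*:=\inf_{\{M_k\}}\sum_k\operatorname{Tr}[M_k\rho_A]\,v(M_k),$$

where the infimum is over finite POVMs on a single copy of $A$.

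**Lemma 3.** *If $\rho_{AB}$ is not cq, then $v_*>0$.*

*Proof.* The function $v$ is continuous and invariant under rescaling of $M$. The set of pairs $(M,\operatorname{Tr}[M\rho_A]v(M))$ with $M\ge0$ and $\operatorname{Tr}[M]=1$ is therefore compact, and so is its convex hull. POVMs correspond to convex combinations whose first coordinate is $I/d_A$. Hence a finite POVM $\{M_k\}$ attains $v_*$.

Suppose that $v_*=0$. Then $z_{M_k}(\tau_y)=z_{M_k}(\rho_A)$ for all $k$ and $y$. With $E_y:=\rho_A^{-1}\tau_y$, this means that

$$E_yM_k=p_{M_k}(y)M_k .$$

Summing over $k$ gives $E_y=\sum_kp_{M_k}(y)M_k$, and then

$$E_yE_{y'}=\sum_kp_{M_k}(y)\,p_{M_k}(y')\,M_k .$$

Thus the $E_y$ are Hermitian and commute with one another. Hermiticity of $E_y$ implies that $\tau_y$ commutes with $\rho_A$. It follows that the operators $\tau_y=\rho_AE_y$ commute with one another.

Let $\{|x\rangle\}$ be a common orthonormal eigenbasis. For $x\ne x'$, the operator $\langle x|\rho_{AB}|x'\rangle$ on $B$ has zero trace against every $\Lambda_y$, so it vanishes. Therefore $\rho_{AB}$ is cq. ∎

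**Lemma 4.** *There are constants $C,\delta_0>0$, depending only on $\rho_{AB}$ and $\{\Lambda_y\}$, with the following property. Let $0<\delta\le\delta_0$. Apply $V_\delta$ to $\rho_{AB}$, measure $A$ with any finite POVM to obtain $J$, and measure $B$ with $\{\Lambda_y\}$ to obtain $Y$. Then*

$$I(Y;A'|J)\ge v_*\,\delta\log\frac1\delta-C\delta .$$

*Proof.* An outcome of $J$ with POVM element $M\neq0$ has probability $\operatorname{Tr}[M\rho_A]$. Let $\omega(\tau)$ be the normalization of $\operatorname{Tr}_A[MV_\delta\tau V_\delta^\dagger]$. Given this outcome, $A'$ is in the state $\omega(\rho_A)$. Given also $Y=y$, it is in the state $\omega(\tau_y)$. Set

$$\nu(\tau):=\frac{\operatorname{Tr}[\tau]\operatorname{Tr}[M\rho_A]}{\operatorname{Tr}[M\tau]} .$$

Only finitely many operators $\tau$ occur, and each is positive definite. Hence $\nu(\tau)$ and $\Vert z_M(\tau)\Vert_2$ are bounded independently of $M$. All error terms below are therefore uniform in $M$.

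The definition of $V_\delta$ gives

$$\langle0|\omega(\tau)|0\rangle=1-\delta\nu(\tau)+O(\delta^2),\qquad \sum_{i,j}|\langle ij|\omega(\tau)|0\rangle|^2=\delta\Vert z_M(\tau)\Vert_2^2+O(\delta^2).$$

The block orthogonal to $|0\rangle$ is positive semi-definite and has trace $O(\delta)$. Thus

$$\operatorname{Tr}[\omega(\tau)^2]=1-2\delta\big(\nu(\tau)-\Vert z_M(\tau)\Vert_2^2\big)+O(\delta^2).$$

Let $1-e$ be the largest eigenvalue of $\omega(\tau)$. Then $e=O(\delta)$ and $\operatorname{Tr}[\omega(\tau)^2]=1-2e+O(e^2)$, so that

$$e=\delta\big(\nu(\tau)-\Vert z_M(\tau)\Vert_2^2\big)+O(\delta^2).$$

The entropy of $\omega(\tau)$ lies between $h(e)$ and $h(e)+e\log d_A^2$. Since $x\log x$ is bounded for bounded $x=e/\delta$, we obtain

$$H(\omega(\tau))=\big(\nu(\tau)-\Vert z_M(\tau)\Vert_2^2\big)\,\delta\log\frac1\delta+O(\delta).$$

The conditional probability of $Y=y$ is $p_M(y)+O(\delta)$. Also, $\sum_yp_M(y)\nu(\tau_y)=1=\nu(\rho_A)$. The mutual information of $Y$ and $A'$, given the outcome of $J$, is therefore

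$$\Big(\sum_yp_M(y)\Vert z_M(\tau_y)\Vert_2^2-\Vert z_M(\rho_A)\Vert_2^2\Big)\delta\log\frac1\delta+O(\delta)=v(M)\,\delta\log\frac1\delta+O(\delta).$$

Averaging over $J$ proves the lemma. ∎

### C. Proof of Theorem 1

If $\rho$ is cq, then $\chi(\rho)=I(A;B)_\rho$, and (1) gives statement 2. Statement 2 clearly implies statement 3.

Now suppose that $\rho$ is not cq, and let $\{M_k\}$ be any finite POVM on $A^n$. Consider the following two-step scheme. Alice applies $V_\delta^{\otimes n}$, measures $A^n$ with $\{M_k\}$, and keeps $A'^n$. Bob then measures each $B_i$ with $\{\Lambda_y\}$ and obtains $Y_i$.

By the chain rule and data processing,

$$I(Y^n;A'^n|K)=\sum_{i=1}^nI(Y_i;A'^n|KY_{<i})\ge\sum_{i=1}^nI(Y_i;A'_i|KY_{<i}).$$

Fix $i$. The variable $J=(K,Y_{<i})$ results from measuring $A_i$, after $V_\delta$, together with systems of the other $n-1$ copies. Before the measurements, those systems are in a product state with $A_iA_i'B_i$. They serve as an ancilla, so $J$ is the outcome of a POVM on $A_i$ alone.

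Lemma 4 thus applies to each summand, however entangled the operators $M_k$ are. Combining it with Lemma 2 and Proposition 1, we find for $0<\delta\le\min\{\delta_0,1/2\}$ that

$$R_2(\rho)\ge\frac1nI(K;B^n)_{\rho^{\otimes n}}+\delta\Big(v_*\log\frac1\delta-C-2\log\frac ba\Big).$$

By Lemma 3, we can fix $\delta$ so that the last term is positive. This choice depends on neither $n$ nor $\{M_k\}$. Taking the supremum over both and using (1) gives $R_2(\rho)>R_\to(\rho)$. ∎

**Corollary 1.** *If $\rho_{AB}>0$ is classical on neither side, then $R_\leftrightarrow(\rho)>\max\{R_\to(\rho),R_\leftarrow(\rho)\}$. For $d_A,d_B\ge2$, this holds for Lebesgue-almost every state.*

*Proof.* Apply Theorem 1 in both directions. Singular states satisfy $\det\rho=0$, and cq states satisfy $[\tau_y,\tau_{y'}]=0$ for all $y,y'$. Both conditions define proper algebraic subsets, as does the latter with the parties exchanged. ∎

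**Remark 1 (The rank assumption).** The assumption cannot simply be dropped. A maximally entangled state of Schmidt rank $d\ge2$ is not cq, yet it has $R_\to=R_\leftrightarrow=\log d$ [4].

**Remark 2 (Testing against independence).** Lemma 1 gives tests of $\rho_{AB}$ against $\rho_A\otimes\rho_B$, using local operations and two-way communication, with Stein exponent at least $R_\leftrightarrow(\rho)$. By data processing and (1), tests with communication only from Alice to Bob have exponent at most $R_\to(\rho)$. Theorem 1 separates these exponents for every full-rank state that is not cq.

## IV. Second-Order Asymptotics for Classical–Quantum States

We next show that feedback remains useless at second order for cq states. Let $\Phi_{\mathrm G}$ be the standard normal distribution function, and define the mutual information variance

$$V(X;B):=\operatorname{Tr}\big[\rho_{XB}(\log\rho_{XB}-\log(\rho_X\otimes\rho_B))^2\big]-I(X;B)^2 .$$

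**Theorem 2.** *Let $\rho_{XB}$ be any cq state with $V(X;B)>0$, and fix $\varepsilon\in(0,1)$. Both $R^\varepsilon_\to(\rho^{\otimes n})$ and $R^\varepsilon_\leftrightarrow(\rho^{\otimes n})$ have the expansion*

$$nI(X;B)+\sqrt{nV(X;B)}\,\Phi_{\mathrm G}^{-1}(\varepsilon)+O(\log n). \tag{3}$$

*Proof.* That (3) bounds $R_\leftrightarrow^\varepsilon$ from above is proved in [5, Sec. VI-E]. For achievability, we modify the position-based code [17] used there. We give symbols uniform labels, and we assign several positions to each output value.

Write $\rho^{\otimes n}=\sum_xP(x)|x\rangle\langle x|\otimes\sigma_x$, and let $\sigma:=\sum_xP(x)\sigma_x$. Put $c:=n^{-1/2}$. By the second-order expansion of hypothesis testing [18], [19], for large $n$ there are operators $0\le T_x\le I$ such that

$$\sum_xP(x)\operatorname{Tr}[T_x\sigma_x]\ge1-\varepsilon+6c$$

and $-\log\beta$ has the expansion (3), where $\beta:=\sum_xP(x)\operatorname{Tr}[T_x\sigma]$. Set $L:=\lfloor1/(4n^2\beta)\rfloor$.

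First assume that $P$ is rational. Then $P$ is the image of a uniform distribution on a finite set of labels. Alice chooses $(m,j)\in[L]\times[n]$ uniformly and forms an $L\times n$ array of labels. At position $(m,j)$, she places a uniformly chosen label of her source symbol. She fills the other positions with independent uniform labels.

The array is uniform and independent of $(m,j)$, and Alice sends it to Bob. Let $x_{mj}$ be the symbol at position $(m,j)$. Bob estimates Alice's position with the square-root measurement built from the operators $T_{x_{mj}}$. Each party outputs the array together with their value of $m$, so the net yield is $\log L$.

Let $s$ be the probability that Bob recovers $m$, conditioned on the array and on $m$. The output fidelity is $(\mathbb E\sqrt s)^2$. The Hayashi–Nagaoka inequality [20] gives $s\ge1-Y-Z$, where

$$Y:=\frac{1+c}n\sum_{j=1}^n\big(1-\operatorname{Tr}[T_{x_{mj}}\sigma_{x_{mj}}]\big)$$

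and $Z\ge0$ satisfies $\mathbb EZ\le(2+c+c^{-1})Ln\beta\le c$.

The terms of $Y$ are independent, so $\mathbb E|Y-\mathbb EY|\le c$. Set $\alpha:=1-\mathbb EY\ge1-\varepsilon+5c$. Then

$$\sqrt s\ge\sqrt\alpha-\frac{|Y-\mathbb EY|+Z}{\sqrt\alpha},$$

and hence $(\mathbb E\sqrt s)^2\ge\alpha-4c\ge1-\varepsilon+c$.

For general $P$, keep $n$, $L$, and the $T_x$ fixed, and use the protocol for a rational approximation of $P$ with the same support. The estimates above depend continuously on $P$. Running that protocol on the true source changes its output by an arbitrarily small amount in trace norm. The slack $c$ absorbs both changes. Since $\log L$ has the expansion (3), the proof is complete. ∎

## V. Application to Isotropic States

Let $\Phi$ be the projector onto $d^{-1/2}\sum_x|xx\rangle$, where $d\ge2$. The isotropic state of infidelity $p$ is

$$\rho^{(p)}:=(1-p)\Phi+p\,\frac{I-\Phi}{d^2-1}=\eta\,\Phi+t\,\frac I{d^2},\qquad t:=\frac{d^2p}{d^2-1},\quad\eta:=1-t .$$

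We consider $0<p<1-1/d$, for which the state is entangled and has full rank. (The parameter called $p$ in [4], [5] is our $t$.)

Formula (1) and the additivity of the minimum output entropy of the depolarizing channel [8] give

$$R_\to(\rho^{(p)})=\log d-h(q)-q\log(d-1),\qquad q:=\frac{dp}{d+1}; \tag{4}$$

see also [7]. The upper bound of [4], [5], evaluated in the Appendix, is

$$\Gamma=\log d-p\log(d+1).$$

**Theorem 3.** *Let $d\ge2$ and $0<p<1-1/d$, and define*

$$g_1:=\frac{p(d-1-dp)}{4(d^2-1)}>0,\qquad g_2:=\frac{p(1-p)(d-1)}{4(d+1)}-\frac{3p}{d-1}.$$

*Then*

$$(1-p)\log d-5p\le R_\leftrightarrow(\rho^{(p)})\le\Gamma-\max\{g_1,g_2\}. \tag{5}$$

*The upper bound also holds for $\limsup_n\frac1nR_\leftrightarrow^\varepsilon((\rho^{(p)})^{\otimes n})$ at every $\varepsilon\in(0,1)$. In particular, for every $d\ge2$ and $0<p\le1/4$,*

$$\frac p{120}\le\Gamma-R_\leftrightarrow(\rho^{(p)})\le5p. \tag{6}$$

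### A. Lower Bound from Alternating Weak Measurements

Alice gradually measures in the standard basis $\{|x\rangle\}$, while Bob gradually measures in the Fourier basis $\{|\tilde y\rangle\}$. For $u,v\in(0,1]$, define

$$C_{x,u}:=(1-u)\,d\,|x\rangle\langle x|+uI,\qquad \widetilde C_{y,v}:=(1-v)\,d\,|\tilde y\rangle\langle\tilde y|+vI .$$

For $0<u'<u$, put $\lambda:=(1-u)/(1-u')$ and $\pi(x'|x):=\lambda\delta_{xx'}+(1-\lambda)/d$. Then $C_{x,u}=\sum_{x'}\pi(x'|x)C_{x',u'}$. The Kraus operators

$$\sqrt{\pi(x'|x)}\;C_{x',u'}^{1/2}\,C_{x,u}^{-1/2}$$

thus define an instrument that takes Alice from $(x,u)$ to $(x',u')$. Bob has analogous instruments. They start from $u=v=1$, where both operators equal $I$.

Since the bases are mutually unbiased, $\operatorname{Tr}[(C_{x,u}\otimes\widetilde C_{y,v})\rho^{(p)}]=1$. Given any transcript, the shared state is therefore

$$(C_{x,u}\otimes\widetilde C_{y,v})^{1/2}\,\rho^{(p)}\,(C_{x,u}\otimes\widetilde C_{y,v})^{1/2}.$$

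Alice's marginal is $d^{-1}C_{x,u}^{1/2}\,\widetilde C^{\top}_{y,t+\eta v}\,C_{x,u}^{1/2}$, and Bob's is analogous. The transpose only permutes the Fourier basis.

Let $S(a,b)$ be the entropy of $d^{-1}C_{x,a}^{1/2}\widetilde C_{y,b}C_{x,a}^{1/2}$. To describe its spectrum, set

$$\kappa:=1-\tfrac1d,\qquad\mu:=1-\tfrac2d,\qquad P:=ab,\qquad Q:=(1-\kappa a)(1-\kappa b).$$

On the orthogonal complement of $\operatorname{span}\{|x\rangle,|\tilde y\rangle\}$, the operator equals $P/d$ times the identity. Its trace and determinant show that the other two eigenvalues satisfy

$$s:=\lambda_++\lambda_-=1-\mu P,\qquad\lambda_+\lambda_-=PQ .$$

Consequently,

$$S(a,b)=\mu P\log\frac dP-\lambda_+\log\lambda_+-\lambda_-\log\lambda_- . \tag{7}$$

This function is symmetric and independent of $x$ and $y$. It is smooth on $(0,1]^2$, where the operator is positive definite. Alice's entropy is $S(u,t+\eta v)$, and Bob's is $S(t+\eta u,v)$.

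A step by Alice from $u$ to $u'$ therefore gains $S(t+\eta u,v)-S(t+\eta u',v)$, and similarly for Bob. Let the parties alternately descend through a common partition of $[u_0,1]$. We let the mesh tend to zero and then let $u_0\to0$. Proposition 1 gives

$$R_\leftrightarrow(\rho^{(p)})\ge2\eta\int_0^1\partial_1S(t+\eta u,u)\,du=\log d-\int_0^1(\partial_2S-\eta\,\partial_1S)(t+\eta u,u)\,du. \tag{8}$$

The equality uses $S(1,1)=\log d$ and $S(t+\eta u,u)\to0$ as $u\to0$.

It remains to bound the last integrand. For $a,b<1$, the two operators do not commute on their invariant two-dimensional subspace, so $\lambda_+>\lambda_-$. Regard (7) as a function of $P$ and $Q$, and write

$$\xi:=\frac{\log\lambda_+-\log\lambda_-}{\lambda_+-\lambda_-}.$$

Differentiation gives $\partial_QS=P\xi\ge0$ and

$$\partial_PS=\mu\log\frac dP+\mu\,\frac{\lambda_+\log\lambda_+-\lambda_-\log\lambda_-}{\lambda_+-\lambda_-}+Q\xi. \tag{9}$$

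Along the path of integration, $a-\eta b=t=1-\eta$. The chain rule then yields

$$\partial_2S-\eta\,\partial_1S=t\,\partial_PS-t\kappa(1-\kappa)\,\partial_QS\le t\,\partial_PS .$$

The quotient in the middle term of (9) is the average of $1+\log\lambda$ over $[\lambda_-,\lambda_+]$. By concavity, it is at most $1+\log(s/2)\le1-\log2$.

For the last term of (9), put $r:=(\lambda_+-\lambda_-)/s$. Then

$$s\xi=2\sum_{k\ge0}\frac{r^{2k}}{2k+1}\le2+\log\frac1{1-r^2}=2+\log\frac{s^2}{4PQ}.$$

Since $Q\le1-\kappa a\le s\le1$, the ratio $c:=Q/s$ lies in $(0,1]$. Hence

$$Q\xi\le c\,(2-\log4c)+\log\frac1P\le\frac e4+\log\frac1P .$$

Along the path, $P\ge u^2$, so the integral of $\log(1/P)$ is at most $2$. The last integral in (8) is thus at most

$$t\Big[\mu\log d+\mu(3-\log2)+2+\frac e4\Big]\le t\mu\log d+t(2.31\mu+2.69).$$

Finally, $t\mu\le p$, and

$$t(2.31\mu+2.69)=p\,\frac{5d^2-4.62d}{d^2-1}\le5p .$$

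This proves the lower bound in (5).

### B. Strong Converse Bound

Fix $\varepsilon\in(0,1)$, and consider a protocol on $n$ copies with net yield $R$ and error at most $\varepsilon$. Lemma 1 with $\theta=(1-\varepsilon)/4$ gives a test $T$ that accepts $(\rho^{(p)})^{\otimes n}$ with probability at least $\theta$. Define

$$\ell:=\frac1n\log\frac{\operatorname{Tr}[T]}{d^n},\qquad\Delta:=\ell-p\log(d+1).$$

The lemma also gives $R\le n(\Gamma-\Delta)+\log(1/\theta)$. It therefore suffices to show that $\Delta\ge\max\{g_1,g_2\}-o(1)$.

For complex $w$, let

$$X_w:=\Phi+w\,\frac{I-\Phi}{d^2-1},\qquad\varphi(w):=\frac1n\log\big|\operatorname{Tr}[TX_w^{\otimes n}]\big| .$$

The trace is a nonzero polynomial in $w$, so $\varphi$ is subharmonic. It obeys three estimates:

$$\varphi(w)\le\log(1+|w|), \tag{10}$$

$$\varphi(w)\le\ell+\log\max\Big\{\Big|1+\frac w{d+1}\Big|,\Big|1-\frac w{d-1}\Big|\Big\}, \tag{11}$$

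$$\varphi(w)\ge h(p)+p\log w-o(1)\quad\text{for each fixed }w>0. \tag{12}$$

Estimate (10) follows from $0\le T\le I$ and $\Vert X_w\Vert_1=1+|w|$.

Estimate (11) follows from $T^{\top_B}\ge0$. Indeed, $X_w^{\top_B}$ is normal, with eigenvalues $\frac1d(1+\frac w{d+1})$ and $-\frac1d(1-\frac w{d-1})$.

For (12), write $\operatorname{Tr}[TX_w^{\otimes n}]=\sum_km_k\binom nkw^k$, where $0\le m_k\le1$. The acceptance probability is

$$\sum_km_k\binom nkp^k(1-p)^{n-k}\ge\theta .$$

By Chebyshev's inequality, the terms with $|k-pn|\le n^{2/3}$ contribute at least $\theta/2$ for large $n$. For these $k$,

$$w^k=p^k(1-p)^{n-k}\exp\big(n[h(p)+p\log w]+o(n)\big),$$

which proves (12).

Set $w_*:=(d+1)p/(1-p)$, so that

$$h(p)+p\log w_*=p\log(d+1)-\log(1-p). \tag{13}$$

Since $p<1-1/d$, the first entry of the maximum in (11) dominates at $w_*$. Comparing (11) and (12) there gives $\Delta\ge-o(1)$, which is the known bound $\Gamma$. In particular, $\ell\ge p$ for large $n$. We now improve this bound in two ways.

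*The bound $g_1$.* Use the coordinate $z:=1/w-1/(d^2-1)$. Expanding the squares shows that the first entry of the maximum in (11) dominates whenever $\operatorname{Re}z\ge0$. On this half-plane, we also have $\operatorname{Re}w>0$ and $|w|\le1/|z|$. Hence

$$\psi_1(z):=\varphi(w)-\ell-\log\Big|1+\frac w{d+1}\Big|$$

is subharmonic and nonpositive there. On the semicircle $|z|=2/p$, estimate (10) gives $\psi_1\le p/2-\ell\le-p/2$.

The point $w_*$ corresponds to $z_*=2x/p$, where

$$x:=\frac{d-1-dp}{2(d^2-1)}\in(0,1).$$

In the half-disk bounded by this semicircle, the harmonic measure of the semicircle at $z_*$ is $\frac4\pi\arctan x\ge x$. The two-constants theorem [21] gives $\psi_1(z_*)\le-px/2=-g_1$. On the other hand, (12) and (13) give $\psi_1(z_*)\ge-\Delta-o(1)$. Thus $\Delta\ge g_1-o(1)$.

*The bound $g_2$.* Put $r_0:=1/(d+1)$. On the annulus $r_0\le|\zeta|\le1$, consider the subharmonic function

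$$\psi_2(\zeta):=\varphi(w_*\zeta)-h(p)-p\log|w_*\zeta| .$$

By (10), $\psi_2\le0$ on the inner circle. For $\zeta=e^{i\vartheta}$, estimates (11) and (13) give

$$\psi_2(\zeta)\le\Delta+\log\Big(\max_\pm|1-p\pm p\zeta|+\frac{2p}{d-1}\Big).$$

The square of this maximum is $1-2p(1-p)(1-|\cos\vartheta|)$, which is at least $1/2$. Also, $1-|\cos\vartheta|\ge(1-\cos2\vartheta)/4$. With $c:=p(1-p)/4$, it follows that

$$\psi_2(e^{i\vartheta})\le\Delta+\frac{3p}{d-1}-c+c\cos2\vartheta .$$

Extend these boundary bounds harmonically to the annulus. The maximum principle yields

$$\psi_2(re^{i\vartheta})\le\Big(\Delta+\frac{3p}{d-1}-c\Big)\frac{\log(r/r_0)}{\log(1/r_0)}+c\,\frac{r^2-r_0^4r^{-2}}{1-r_0^4}\cos2\vartheta .$$

At $r=\sqrt{r_0}$ and $\vartheta=0$, the left side is at least $-o(1)$ by (12). The right side is at most $\frac12(\Delta+\frac{3p}{d-1}-c)+cr_0$. Therefore

$$\Delta\ge c(1-2r_0)-\frac{3p}{d-1}-o(1)=g_2-o(1),$$

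which completes the proof of (5).

To deduce (6), let $p\le1/4$. For $2\le d\le20$,

$$\frac{g_1}p\ge\frac{3d-4}{16(d^2-1)}\ge\frac1{120}.$$

For $d\ge21$,

$$\frac{g_2}p\ge\frac3{16}\cdot\frac{10}{11}-\frac3{20}>\frac1{120}.$$

The other inequality in (6) follows from $\Gamma\le(1-p)\log d$. ∎

### C. Comparison with One-Way Protocols

**Corollary 2.** *For $d\ge2$, $0<p<1-1/d$, and $q=dp/(d+1)$,*

$$h(q)-7p\le R_\leftrightarrow(\rho^{(p)})-R_\to(\rho^{(p)})\le h(q).$$

*For fixed $d$ and $p\to0$, we have $\log d-R_\leftrightarrow=\Theta(p)$, whereas $\log d-R_\to=\Theta(p\log(1/p))$.*

*Proof.* Subtract (4) from (5), and use

$$0\le\log d-\frac d{d+1}\log(d-1)=\log\frac d{d-1}+\frac{\log(d-1)}{d+1}\le2 .$$

The asymptotic statements follow directly from (4) and (6). ∎

**Remark 3 (Moderate noise).** The simplified lower bound in (5) beats the one-way rate only at low noise, and the integral (8) is stronger. For qubits, (8) becomes

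$$R_\leftrightarrow(\rho^{(p)})\ge\eta^2\int_0^1(1-x)\frac{\operatorname{artanh}r(x)}{r(x)}\,dx,\qquad r(x):=\sqrt{x+\eta^2x(1-x)} .$$

For the example plotted in [5], namely $d=2$ and $t=0.3$, numerical evaluation gives about $0.444$ bits. For comparison, $R_\to\approx0.390$ bits and $\Gamma\approx0.643$ bits.

## VI. Conclusion

Among full-rank states, one-way randomness distillation is optimal exactly when the sender's system is classical. For such states with positive mutual information variance, it is also optimal at second order. For weakly depolarized maximally entangled states, interaction recovers the leading part of the gap between the one-way rate and $\Gamma$. What remains is of order $p$, uniformly in the dimension.

Several questions are open. The characterization does not cover singular states, for which the forward step can also lose an amount of order $\delta\log(1/\delta)$. The constants in (6) are far apart, and the exact two-way rate of isotropic states is still unknown. Finally, our lower bound for these states is a limit of protocols with growing numbers of rounds, and we have not shown that many rounds are necessary.

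## Appendix: Evaluation of $\Gamma$ for Isotropic States

Recall from [4], [5] that $\Gamma=\inf\{D(\rho\Vert\sigma):\sigma\ge0,\ \gamma(\sigma)\le1\}$, where

$$\gamma(\sigma):=\inf\{\operatorname{Tr}[K\otimes L]:(V\pm\sigma)^{\top_B}\ge0,\ K\otimes L\pm V\ge0\}$$

and $K,L,V$ are Hermitian. The value $\log d-p\log(d+1)$ is the semi-definite programming bound of [6]. We check that, for $0<p<1-1/d$, the freedom to choose $K$ and $L$ does not lower it.

For the upper bound, take $\sigma=(1-c)\Phi/d+cI/d^2$ with $c=pd/(d-1)$. The choice $V=K\otimes L=I/d^2$ shows that $\gamma(\sigma)\le1$. The weights of $\sigma$ on $\Phi$ and $I-\Phi$ are $(1-p)/d$ and $p(d+1)/d$. Hence $D(\rho^{(p)}\Vert\sigma)=\log d-p\log(d+1)$.

For the lower bound, we may assume that $\sigma>0$, since the divergence is otherwise infinite. Take any feasible $K,L,V$. After changing both signs if necessary and adding arbitrarily small multiples of the identity, we may assume that $K,L>0$. Every $W\ge0$ with $W^{\top_B}\ge0$ satisfies

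$$\operatorname{Tr}[W\sigma]\le\operatorname{Tr}[WV]\le\operatorname{Tr}[W(K\otimes L)].$$

For real $s$, define

$$\overline W:=\frac d{d+1}(I+d\Phi),\qquad J:=d^2K\otimes L,\qquad W_s:=J^{-(1+is)/2}\,\overline W\,J^{-(1-is)/2}.$$

Both $\overline W$ and its partial transpose are positive semi-definite. The same holds for $W_s$, because $J$ is a product operator. Therefore $\operatorname{Tr}[W_s\sigma]\le\operatorname{Tr}[\overline W]/d^2=1$.

The three-matrix Golden–Thompson inequality [22] bounds $\operatorname{Tr}\exp(\log\sigma-\log J+\log\overline W)$ by a probability average of $\operatorname{Tr}[\sigma W_s]$ over $s$. This trace is thus at most one. Non-negativity of the relative entropy against a subnormalized state gives

$$D(\rho^{(p)}\Vert\sigma)\ge\operatorname{Tr}[\rho^{(p)}\log\overline W]-\operatorname{Tr}[\rho^{(p)}\log J].$$

The first term equals $\log d-p\log(d+1)$. The marginals of $\rho^{(p)}$ are maximally mixed, so concavity of the logarithm gives $\operatorname{Tr}[\rho^{(p)}\log J]\le\log\operatorname{Tr}[K\otimes L]$. Taking the infimum over feasible $K,L,V$ and using $\gamma(\sigma)\le1$ completes the evaluation.
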